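# Moreau–Yosida regularized flows in uniformly convex spaces: a sharp threshold for existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient flow of the Moreau envelope of order $r\ge2$ of a lower semicontinuous convex function. Let $\delta$ and $\rho$ be regular bounds, of power growth, for the moduli of convexity and smoothness. The flow is shown to be well posed in all Banach spaces obeying these bounds if and only if $\delta^{-1}\circ\rho$ satisfies Osgood's condition. Otherwise existence fails in a renorming of $\ell^2$, and uniqueness fails in dimension seven. In $L^p(\mu)$, with $\mu$ $\sigma$-finite, $1<p<\infty$, $p\ne2$ and $r\ge\max\{2,p\}$, solutions exist for all convex data if and only if $\mu$ is purely atomic.

*MSC:* 49J52, 34G20, 46B20.
*Keywords:* Moreau envelope; proximal mapping; uniformly convex space; Osgood condition; gradient flow.

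## 1. Introduction

Let $X$ be a uniformly convex and uniformly smooth Banach space and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and convex. Denote by $e_{\lambda,r}f$ and $P_{\lambda,r}f$ its Moreau envelope and proximal mapping of order $r\ge2$, and by $J_r$ the duality mapping (see Section 2). The Moreau–Yosida approach to evolution problems governed by $\partial f$ begins by solving the regularized problem

$$J_r(\dot u(t))+De_{\lambda,r}f(u(t))=0,\qquad u(0)=u_0. \tag{1.1}$$

In a Hilbert space with $r=2$ this step is immediate, because the proximal mapping is Lipschitz.

I. Kecis and L. Thibault [10] studied Moreau envelopes in Banach spaces, with evolution problems in $L^p$ as the intended application. They assume moduli of convexity and smoothness of power types $s+1$ and $\alpha+1$, and they treat $s$-lower regular functions, which include the lsc convex ones. After localization and for small $\lambda$, they prove that $P_{\lambda,s+1}f$ and $De_{\lambda,s+1}f$ are Hölder continuous with exponents $1/(s+1)$ and $\alpha/(s+1)$. Related estimates are due to M. Bačák and U. Kohlenbach [3] for convex functions, and to A. Kabgani and M. Ahookhosh [9] for prox-regular functions on $\mathbb R^n$. Earlier, B.O. Björnestål [5] found the modulus of continuity $\delta^{-1}\circ\rho$ for metric projections onto subspaces, where $\delta$ and $\rho$ are the moduli of convexity and smoothness.

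Hölder continuity alone gives neither uniqueness nor, in infinite dimension, existence; see A.N. Godunov [7] and S. Shkarin [14]. Their counterexamples are general vector fields, whereas (1.1) is the gradient flow of a very special convex function. For convex gradient flows in Banach spaces, the existence theory in [2,6,13] relies on compactness, and S. Ohta and K.-T. Sturm [12] showed that contractivity can fail. We know of no earlier work deciding whether (1.1) is well posed.

Our aim is to determine whether the estimates of [10] can be improved enough to solve (1.1). For regular moduli $\delta,\rho$ (Definition 2.1) and convex $f$, we prove that (1.1) is well posed in all spaces with these moduli exactly when

$$\int_0^1\frac{dt}{\delta^{-1}(\rho(t))}=+\infty. \tag{1.2}$$

Among the exponents of [10], only $\alpha=s=1$ satisfies (1.2). For the moduli $t^2\log^{-a}(1/t)$ and $t^2\log^{b}(1/t)$, with $a,b\ge0$, the condition is $a+b\le2$.

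The obstruction occurs in $L^p[0,1]$ for every $p\in\,]1,\infty[$ other than $2$. There, for a single Lipschitz convex function, (1.1) has no local solution for any $\lambda>0$, any $r\ge\max\{2,p\}$ and any $u_0$ in a dense subspace. These orders include all those allowed in [10, Theorem 4.1]. In $\ell^p$, by contrast, solutions always exist for convex $f$, although they need not be unique.

Section 2 contains definitions and an estimate of the speed of solutions. Section 3 gives the positive results, by classical methods. In Section 4 we construct convex functions whose regularized flows perform a prescribed infinite sequence of relaxed projections, and we deduce nonexistence and nonuniqueness. The main theorems are proved in the last section.

## 2. Preliminaries

The letters $c,C$ denote positive constants which may change from line to line, and $|\cdot|$ denotes a Hilbert norm. Apart from the Euclidean spaces used as building blocks, norms are written $\|\cdot\|$. All spaces are real, uniformly convex and uniformly smooth. We write $\oplus_p$ for the $\ell^p$-sum.

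### 2.1. Moduli of convexity and smoothness

Let $\delta_X$ and $\rho_X$ be the usual moduli of convexity and smoothness of $X$, and let $J_r$ be the derivative of $\frac1r\|\cdot\|^r$.

**Definition 2.1.** A pair $(\delta,\rho)$ of positive functions on $]0,\infty[$ is *admissible* if $\delta(t)=\rho(t)=t^2$ for $t\ge1$ and, for some $q\ge2$ and $\alpha\in\,]0,1]$,

- $\delta(t)/t^2$ and $\rho(t)/t^{1+\alpha}$ are nondecreasing;
- $\delta(t)/t^q$ and $\rho(t)/t^2$ are nonincreasing.

The space $X$ is *of class* $(\delta,\rho)$ if $\delta_X\ge c\delta$ and $\rho_X\le C\rho$ on $]0,1]$.

Both functions are continuous, increasing and doubling. Put $\omega:=\delta^{-1}\circ\rho$. For $0<\theta\le1$ one has $\delta(\theta\omega(t))\le\theta^2\rho(t)\le\rho(\theta t)$. Hence

$$\theta\omega(t)\le\omega(\theta t)\quad(t>0),\qquad\qquad t\le\omega(t)\le t^{(1+\alpha)/q}\quad(0<t\le1). \tag{2.1}$$

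We use three known results.

(i) (Xu and Roach [15].) For $x\neq y$ and $M=\max\{\|x\|,\|y\|\}$,
$$\langle J_rx-J_ry,x-y\rangle\ge cM^r\delta_X\Big(\frac{\|x-y\|}{2M}\Big),\qquad \|J_rx-J_ry\|\le \frac{CM^r}{\|x-y\|}\,\rho_X\Big(\frac{\|x-y\|}{M}\Big).$$

(ii) (Figiel and Pisier; see [11, Theorem 1.e.9].) One has $\delta_{L^2(E)}(t)\ge c\,\delta_E(ct)$ and $\rho_{L^2(E)}\le C\rho_E$. So if $E$ is of class $(\delta,\rho)$, then so is $\ell^2(E)$.

(iii) (Osgood's theorem; see [4, Theorem 3.2].) Suppose that a vector field on a Banach space has, on each bounded set, a modulus of continuity $C\omega$ with $\int_0^1dt/\omega(t)=\infty$. Then its Cauchy problem has a unique local solution.

### 2.2. The regularized problem

For $f$ proper, lsc and convex, $\lambda>0$ and $r>1$, let $e_{\lambda,r}f(u)$ be the minimum of $f+\frac1{r\lambda}\|u-\cdot\|^r$, and let $P_{\lambda,r}f(u)$ be the unique minimizer. It is classical that $P_{\lambda,r}f$ is continuous and bounded on bounded sets, that $e_{\lambda,r}f$ is convex and $\mathcal C^1$, and that

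$$De_{\lambda,r}f(u)=\lambda^{-1}J_r\big(u-P_{\lambda,r}f(u)\big)\in\partial f\big(P_{\lambda,r}f(u)\big).$$

The inclusion characterizes $P_{\lambda,r}f(u)$. With $\kappa:=\lambda^{-1/(r-1)}$, problem (1.1) reads

$$\dot u=\kappa\big(P_{\lambda,r}f(u)-u\big),\qquad u(0)=u_0.$$

A *solution* is a $\mathcal C^1$ curve satisfying this on some interval $[0,T]$ with $T>0$, or on $[0,\infty[$.

**Lemma 2.1.** *Along a solution, put $v:=u-P_{\lambda,r}f(u)$ and $\nu:=\|v\|$. Then $\nu$ is nonincreasing, and $\nu^{r-1}$ is Lipschitz with constant $2r\kappa\,\nu(0)^{r-1}$.*

**Proof.** The function $F:=e_{\lambda,r}f$ is nonincreasing along $u$. If $\nu$ vanishes at some time, then $u$ has reached a minimizer of $F$ and $\nu$ remains zero.

Where $\nu>0$, let $\varphi$ be $F\circ u$ parametrized by arc length, so that $\varphi'=-\nu^{r-1}/\lambda$. Convexity of $F$ gives $\varphi(l')\ge\varphi(l)+\varphi'(l)(l'-l)$ for $l<l'$. Suppose that $\varphi'(l_1)>b>\varphi'(l_2)$ with $l_1<l_2$. Then $\varphi(l)-bl$ attains its maximum over $[l_1,l_2]$ at an interior point and not at $l_2$, which contradicts this inequality. So $\varphi'$ is nondecreasing and $\nu$ is nonincreasing.

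Put $\xi:=J_rv$ and $Q(t,t'):=\langle\xi(t')-\xi(t),v(t')-v(t)\rangle$. For $t<t'$, monotonicity of $\partial f$ gives

$$Q(t,t')\le\langle\xi(t')-\xi(t),u(t')-u(t)\rangle=\kappa\int_t^{t'}\langle\xi(t)-\xi(t'),v(\sigma)\rangle\,d\sigma .$$

Since $\nu$ is nonincreasing, $\langle\xi(t),v(\sigma)\rangle\le\nu(t)^r$ and $\langle\xi(t'),v(\sigma)\rangle\ge\nu(t')^r-Q(\sigma,t')$. Taking the supremum over subintervals $[\sigma,t']$, we obtain, when $\kappa(t'-t)\le1/2$,

$$Q(t,t')\le2\kappa(t'-t)\big(\nu(t)^r-\nu(t')^r\big).$$

On the other hand, $Q(t,t')\ge(\nu(t)^{r-1}-\nu(t')^{r-1})(\nu(t)-\nu(t'))$. The Lipschitz bound follows. $\square$

In particular, solutions have bounded speed. So if (1.1) has a solution for every $u_0$, then every solution extends to $[0,\infty[$.

Given $p>1$ and $m>0$, write $P^mf:=P_{m^{p-1},p}f$. Since $J_rv=\|v\|^{r-p}J_pv$, we have, whenever $\nu\ne0$,

$$P_{\lambda,r}f(u)=P^{m}f(u),\qquad m:=(\lambda\nu^{p-r})^{1/(p-1)}. \tag{2.2}$$

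If $r\ge p$ and $\nu>0$ on $[0,T]$, Lemma 2.1 shows that $m(t)$ is nondecreasing and Lipschitz.

## 3. Solvability of the regularized problem

In this section $f$ is proper, lsc and convex, $r\ge2$, and $P:=P_{\lambda,r}f$. The first proposition is the proximal version of Björnestål's estimate [5].

**Proposition 3.1.** *If $X$ is of class $(\delta,\rho)$, then $\|Pu-Pu'\|\le C\omega(\|u-u'\|)$ on each bounded set.*

**Proof.** Put
$$\Delta(z,d):=\|z+d\|^r+\|z-d\|^r-2\|z\|^r=r\int_0^1\langle J_r(z+td)-J_r(z-td),d\rangle\,dt$$
and $M:=\max\|z\pm d\|$. One has $tM\le\max\|z\pm td\|\le M$ for $0\le t\le1$. Moreover, $M^r\rho(\|d\|/M)$ is nondecreasing in $M$. Hence (i) of Section 2.1 gives

$$cM^r\delta(\|d\|/M)\le\Delta(z,d)\le CM'^r\rho(\|d\|/M')\qquad\text{for all }M'\ge M. \tag{3.1}$$

Let $v=u-Pu$, $v'=u'-Pu'$, $h=u'-u$, $z=(v+v')/2$ and $d=(v-v')/2$. Use $(Pu+Pu')/2$ as a competitor in both minimization problems and add the two inequalities. By convexity of $f$,
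$$\Delta(z,d)\le\Delta(z,h/2).$$
It suffices to bound $\|v-v'\|$ when $\|v-v'\|>\|h\|$. In that case $\max\|z\pm h/2\|\le2M$, and (3.1) yields $\delta(\|d\|/M)\le C\rho(\|h\|/M)$. Thus $\|d\|\le CM\omega(\|h\|/M)$. Since $M$ is bounded, (2.1) finishes the proof. $\square$

In $\ell^p$, existence holds for a different reason. We show that $I-P$ does not increase a measure of noncompactness, and then follow the method of A. Ambrosetti [1].

**Proposition 3.2.** *If $X=\ell^p$ with $1<p<\infty$, then (1.1) has a solution on $[0,\infty[$ for every $u_0$.*

**Proof.** Let $Q_n$ delete the first $n$ coordinates. For bounded $B$, put $\chi(B):=\lim_n\sup_{x\in B}\|Q_nx\|$. This vanishes exactly when $B$ is relatively compact.

*Step 1. One has $\chi((I-P)B)\le\chi(B)$.* Choose $u_n\in B$ such that $v_n:=u_n-Pu_n$ satisfies $\|Q_nv_n\|\to\chi((I-P)B)$. Pass to a subsequence along which $u_n\rightharpoonup u$, $v_n\rightharpoonup v$ and all the limits below exist.

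Use $y:=u-v$ as a competitor for $Pu_n$. As $f(y)\le\liminf f(Pu_n)<\infty$, we get $\lim\|v_n\|\le\lim\|u_n-y\|$. In $\ell^p$ one has $\|x+x_n\|^p-\|x_n\|^p\to\|x\|^p$ for weakly null $(x_n)$. Therefore
$$\chi((I-P)B)\le\lim\|v_n-v\|\le\lim\|u_n-u\|\le\chi(B).$$

*Step 2.* Let $u_j$ be Euler polygons with steps tending to $0$. For small $T$ they are uniformly Lipschitz on $[0,T]$. Put $\chi(t):=\chi(\{u_j(t):j\ge1\})$. Apply $Q_n$ to the integral equations of the polygons, take the supremum over $j$, and let $n\to\infty$. Step 1 and dominated convergence give $\chi(t)\le\kappa\int_0^t\chi$. Hence $\chi\equiv0$, and by the Arzelà–Ascoli theorem a subsequence converges to a solution. It extends to $[0,\infty[$ by Lemma 2.1. $\square$

## 4. Relaxed projections along the flow

Fix $p\in\,]1,\infty[$ and an admissible pair for which (1.2) fails. Put $\gamma_n:=2^n\omega(2^{-n})\in[1,2^n]$. Then $\sum1/\gamma_n<\infty$, so we can choose numbers $\ell_n$ with

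$$\ell_n\ge1/\gamma_n\ge2^{-n},\qquad\sum_n\ell_n<\infty,\qquad\ell_n\gamma_n\to\infty .$$

With $A:=\max\{2,6/(p-1)\}$, define
$$\tau_n:=\sum_{j\ge n}\ell_j,\quad\tau_\infty:=0,\quad\bar\tau_n:=\tfrac12(\tau_n+\tau_{n+1}),\quad R_n:=2^{-An},\quad S_n:=2^{-n}R_n .$$

Let $C_n$ be closed convex subsets of a space $W$, with distance functions $d_n$ and metric projections $\Pi_n$, such that $R_n\le d_n(0)\le3R_n$. On $\mathbb R\oplus_pW$ consider the convex functions

$$g_k(\tau,w):=-\tau+\sum_{n\ge k}\max\Big\{2^{-n}|\tau-\bar\tau_n|,\ \ 2^{-n}\frac{\ell_n}4+R_n^{p-1}d_n(w)\Big\}. \tag{4.1}$$

They are Lipschitz, uniformly in $k$. The variable $\tau$ serves as a clock which activates the sets $C_n$ in decreasing order of $n$.

The $n$-th maximum equals its second entry when $|\tau-\bar\tau_n|\le\ell_n/4$. If $\|w\|\le1$, then $R_n^{p-1}d_n(w)\le2^{1-6n}<2^{-n}\ell_n/4$, so the first entry is strictly larger when $|\tau-\bar\tau_n|\ge\ell_n/2$.

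**Lemma 4.1.** *Let $\kappa,T,m_0,m_1,m_2$ be positive and let $\varepsilon:=\kappa m_0T/4$. There are $c_0>0$ and $k_0$, independent of $W$ and of the sets $C_n$, with the following property. Let $k\ge k_0$, and let $m:[0,T]\to[m_0,m_1]$ be nondecreasing and $m_2$-Lipschitz. Let $(\tau,w)$ be a $\mathcal C^1$ solution on $[0,T]$ of*

$$(\dot\tau,\dot w)=\kappa\big(P^{m(t)}g_k(\tau,w)-(\tau,w)\big),\qquad w(0)=0,\quad-2\varepsilon\le\tau(0)+m(0)\le-\varepsilon. \tag{4.2}$$

*Then there are times $t_n$, $n\ge k$, such that the points $w_n:=w(t_n)$ satisfy*

$$\|w_n\|\le R_n/4,\qquad w_n=(1-\theta_n)w_{n+1}+\theta_n\Pi_nw_{n+1},\qquad c_0\ell_n\le\theta_n\le1/2. \tag{4.3}$$

**Proof.** Write $(\sigma,z):=P^{m}g_k(\tau,w)$. This curve is continuous. Optimality in $\sigma$ gives
$$\sigma=\tau+\beta m,\qquad-\beta^{p-1}\in\partial_\tau g_k(\sigma,z),$$
so $|\beta^{p-1}-1|\le2^{1-k}$. Optimality in $z$ gives $\|w-z\|\le2^{1/(p-1)}m_1R_k$. For large $k$ we thus have $3/4\le\beta\le2$ and $\|z\|<1$ on $[0,T]$.

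*Step 1. The clock passes each $\tau_n$ once.* Let $k\le n\le\infty$. The function $g_k(\cdot,z)$ is differentiable at $\tau_n$, with derivative $-\beta_n^{p-1}$, where
$$\beta_n^{p-1}=1+\sum_{k\le j<n}2^{-j}-\sum_{j\ge n}2^{-j}$$
does not depend on $z$. By convexity, $\beta\ge\beta_n$ when $\sigma\le\tau_n$, and $\beta\le\beta_n$ when $\sigma\ge\tau_n$. Hence $\sigma-\tau_n$ has the same sign as $\Theta_n-\tau_n$, where $\Theta_n:=\tau+\beta_nm$.

The function $\Theta_n$ increases at rate at least $3\kappa m_0/4$. For large $k$, (4.2) gives $\Theta_n(0)<0$ and $\Theta_n(T)>\tau_k$. So there is a time $t_n\in\,]0,T[$ such that $\sigma<\tau_n$ before $t_n$ and $\sigma>\tau_n$ after it. These times decrease to $t_\infty$. Moreover,
$$\Theta_\infty(t_k)-\Theta_\infty(t_\infty)=\tau_k+(\beta_\infty-\beta_k)m(t_k).$$
The right-hand side tends to $0$ as $k\to\infty$, so we may assume that $\kappa m_1(t_k-t_\infty)\le1/4$.

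*Step 2. The motion between $t_{n+1}$ and $t_n$.* For $t\le t_\infty$, the function $g_k(\sigma,\cdot)$ is constant on the unit ball. Thus $z=w$ there, and $w(t_\infty)=0$.

For $t\in[t_{n+1},t_n]$, the function $g_k(\sigma,\cdot)$ coincides on the unit ball with $\phi\circ d_n$, where $\phi$ is convex, nondecreasing and $R_n^{p-1}$-Lipschitz. By convexity, $z$ is the global minimizer of $\phi\circ d_n+\|w-\cdot\|^p/(pm^{p-1})$. The point of the segment $[w,\Pi_nw]$ at distance $\min\{\|w-z\|,d_n(w)\}$ from $w$ does at least as well as $z$. Hence $z$ lies on this segment, and
$$\|w-z\|\le mR_n.$$
It follows that $\|w(t)\|\le R_n/4$ for $t\le t_n$ and that $\|w_n-w_{n+1}\|\le R_n/4$. In particular $3R_n/4\le d_n(w)\le4R_n$ on $[t_{n+1},t_n]$.

The function $d_n$ is differentiable off $C_n$, and $\dot w$ is a nonnegative multiple of $\Pi_nw-w$. So $(d_n\circ w)'=-\|\dot w\|$, and
$$d_n(w_{n+1})=\int_{t_{n+1}}^{t_n}\|\dot w\|\,dt+d_n(w_n)\ge\|w_{n+1}-w_n\|+\|w_n-\Pi_nw_n\|\ge d_n(w_{n+1}).$$
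Equality holds throughout. By strict convexity, $\Pi_nw_n=\Pi_nw_{n+1}$ and $w_n\in[w_{n+1},\Pi_nw_{n+1}]$. This is the recursion in (4.3), with
$$\theta_n=\frac1{d_n(w_{n+1})}\int_{t_{n+1}}^{t_n}\|\dot w\|\,dt\le\frac13.$$

*Step 3. The lower bound on $\theta_n$.* While $|\sigma-\bar\tau_n|<\ell_n/4$, the number $\beta$ is a constant depending only on $n$ and $k$. There $\sigma=\tau+\beta m$ is Lipschitz with constant $2(\kappa m_1+m_2)$, so crossing this interval takes time at least $\ell_n/(4\kappa m_1+4m_2)$. During the crossing $\phi$ is affine with slope $R_n^{p-1}$, and therefore
$$\|\dot w\|=\kappa\min\{mR_n,d_n(w)\}\ge\kappa\min\{m_0,3/4\}R_n.$$
This gives $\theta_n\ge c_0\ell_n$. $\square$

We next choose sets $C_n$ for which (4.3) amplifies small vectors. This requires a norm that is as pointed as $\rho$ permits at one point, and as flat as $\delta$ permits at another.

**Definition 4.1.** Let $H\neq\{0\}$ be a Hilbert space, and let $E=\mathbb R^2\times H$ carry a norm of the form $\|(V_1,V_2,a)\|=N(|V_1|,|V_2|,|a|)$. We call $E$ *extremal* for $(\delta,\rho)$ if

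$$N(1,0,t)-N(1,0,0)\ge c\rho(t),\qquad N(0,1,t)-N(0,1,0)\le C\delta(t)\qquad(0<t\le1). \tag{4.4}$$

The function $N$ is nondecreasing in each variable. After rescaling the three variables, which preserves (4.4), we assume that $N=1$ at the three unit coordinate vectors.

Let $E$ be extremal and let $W$ contain $E\oplus_pE$ isometrically. At *stage* $n$, call the first copy of $E$ the *source* and the second the *target* if $n$ is even. If $n$ is odd, reverse these names. Let $h_n\in H$ be pairwise orthogonal vectors, possibly zero, with $|h_n|\le2^{-n}S_n$. Let $H_n$ be the closed span of $\{h_j:j\ge n\}$. Define $C_n\subset E\oplus_pE$ by the following conditions on the source $(V_1,V_2,a)$ and the target $(V_1',V_2',a')$:

$$V_1=R_n,\qquad V_2'=R_n,\qquad a\in H_{n+1},\qquad a'=\gamma_na+h_n. \tag{4.5}$$

Clearly $R_n\le d_n(0)\le3R_n$.

**Lemma 4.2.** *Let $(w_n)_{n\ge k}$ satisfy (4.3) for the sets (4.5), with $k$ larger than a number depending only on $c_0$, $E$ and the data fixed at the start of this section. Then $w_n\in E\oplus_pE$. Let $x_n$ and $y_n$ be the $H$-parts of its source and target at stage $n$.*

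(a) *One has $x_n\in H_{n+1}$ and $y_n\in H_n$, and both vectors have nonnegative inner product with every $h_j$. Moreover, $x_n$ and $y_n-\theta_nh_n$ are linear combinations of $x_{n+1}$ and $y_{n+1}$ with nonnegative coefficients.*

(b) *If $|h_j|=2^{-j}S_j$, then $|y_n|\ge S_n\min\{1,\,c_08^{j-n}4^{-j}\}$ for $k\le n\le j$.*

**Proof.** (a) Since $w_j\to0$, the point $w_n$ belongs to the closed convex hull of $0$ and the sets $C_j$, $j\ge n$. Hence $w_n\in E\oplus_pE$ and $x_n,y_n\in H_n$.

At stage $n$, the $H$-parts of the source and target of $w_{n+1}$ are $y_{n+1}$ and $x_{n+1}$, in that order. By monotonicity of $N$ and uniqueness of nearest points, $\Pi_n$ leaves the free coordinates $V_2,V_1'$ unchanged. The $H$-parts of $\Pi_nw_{n+1}$ are $\hat x$ and $\hat y:=\gamma_n\hat x+h_n$, where $\hat x$ is the minimizer over $H_{n+1}$ of

$$x\mapsto F(|y_{n+1}-x|)+G(|x_{n+1}-\gamma_nx-h_n|). \tag{4.6}$$

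Here $F(t)=N(U,0,t)^p$ and $G(t)=N(0,U',t)^p$, with $U,U'\in[3R_n/4,5R_n/4]$.

As $h_n\perp H_{n+1}$, orthogonal projection of $x$ onto the segment $[y_{n+1},x_{n+1}/\gamma_n]$ increases neither term of (4.6). So $\hat x$ lies on that segment. We have

$$x_n=(1-\theta_n)y_{n+1}+\theta_n\hat x,\qquad y_n=(1-\theta_n)x_{n+1}+\theta_n\hat y. \tag{4.7}$$

This gives the assertion on linear combinations. The inner products with $h_j$ vanish for $n>j$, and are nonnegative for $n\le j$ by downward induction.

(b) Fix $n$ and rescale so that $R_n=1$. The functions $F$ and $G$ are convex, so $tF'(t)\ge F(t)-F(0)$ and $tG'(t)\le G(2t)-G(0)$. By (4.4) and the doubling property, there is $c_1\in\,]0,1]$, independent of $n$, such that
$$F'(t)\ge c_1\frac{\rho(t)}t,\qquad G'(t)\le\frac{\delta(t)}{c_1t}\qquad(0<t\le1).$$
Put $\eta:=\min\{|y_{n+1}|,2^{-n}\}$ and $c_2:=c_1^2/4$. We claim that

$$\max\{|\hat y|,\,|x_{n+1}-\hat y|\}\ge c_2\gamma_n\eta. \tag{4.8}$$

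If $|\hat x|\ge\eta/2$, then $|\hat y|\ge\gamma_n\eta/2$ and we are done. Otherwise $|y_{n+1}-\hat x|>\eta/2>0$. Differentiating (4.6) at $\hat x$ in the direction of $y_{n+1}$ gives
$$F'(\eta/2)\le\gamma_nG'(|x_{n+1}-\hat y|).$$
By (2.1), $\gamma_n\eta\le\omega(\eta)\le1$, so $\delta(\gamma_n\eta)\le\rho(\eta)$. If (4.8) failed, we would get
$$\frac{c_1\rho(\eta)}{2\eta}\le\frac{\delta(c_2\gamma_n\eta)}{c_1c_2\eta}\le\frac{c_2\rho(\eta)}{c_1\eta}=\frac{c_1\rho(\eta)}{4\eta},$$
which is absurd. This proves (4.8).

By (a), $\langle x_{n+1},\hat y\rangle\ge0$. Since $\theta_n\le1/2$, (4.7) gives $|y_n|^2\ge\theta_n^2(|x_{n+1}|^2+|\hat y|^2)$. Combining this with (4.8) and undoing the scaling, we obtain
$$|y_n|\ge c_0c_2\,\ell_n\gamma_n\min\{|y_{n+1}|,S_n\}.$$
Now $\ell_n\gamma_n\to\infty$, while $S_{n+1}/S_n$ is constant. For large $k$, the numbers $\zeta_n:=|y_n|/S_n$ therefore satisfy
$$\zeta_n\ge8\min\{\zeta_{n+1},1\}\qquad(n\ge k).$$
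Finally, $|y_j|\ge\theta_j|h_j|$ gives $\zeta_j\ge c_04^{-j}$, and (b) follows by induction. $\square$

In the next proof, singular times are superposed densely, a device used for general vector fields in [8,14].

**Proposition 4.1.** *Let $E$ be extremal with $H=\ell^2$, and let*
$$X=X'\oplus_p\Big(\bigoplus_{k\ge1}(Z_k\oplus_pW_k)\Big)_p,$$
*where $Z_k\ne\{0\}$ and each $W_k$ contains $E\oplus_pE$ isometrically. Let $D$ be the dense subspace of vectors whose component in $Z_k\oplus_pW_k$ vanishes for all large $k$. There is a Lipschitz convex function $f$ on $X$ such that (1.1) has no solution for any $\lambda>0$, $r\ge\max\{2,p\}$ and $u_0\in D$.*

**Proof.** Take $h_n:=2^{-n}S_ne_n$, where $(e_n)$ is the canonical basis of $\ell^2$. Define $g_k$ on $\mathbb R\oplus_pW_k$ by (4.1) and (4.5). Choose norm-one functionals $z_k^*$ on $Z_k$ and an enumeration $(q_k)$ of the positive rationals. Denoting by $(u_k',u_k'')$ the component of $u$ in $Z_k\oplus_pW_k$, put

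$$f(u):=\sum_{k\ge1}2^{-kp}\Big[g_k\big(2^k\langle z_k^*,u_k'\rangle-q_k,\ 2^ku_k''\big)-g_k(-q_k,0)\Big].$$

This function is convex, and it is Lipschitz by Hölder's inequality. It has no minimizer, because $g_k$ is strictly decreasing in $\tau$ for $k\ge2$.

*Step 1. Reduction to Lemma 4.1.* Suppose that $u$ is a solution on $[0,T]$. Then $\nu>0$, and the function $m$ of (2.2) is positive, nondecreasing and Lipschitz. The minimization defining $P^mf$ splits over the summands. Hence, for each $k$, the pair
$$(\tau,w):=\big(2^k\langle z_k^*,u_k'\rangle-q_k,\ 2^ku_k''\big)$$
solves the differential equation in (4.2).

Take $m_0=m(0)$ and $m_1=m(T)$. There are arbitrarily large $k$ such that $q_k\in[m(0)+\varepsilon,m(0)+2\varepsilon]$ and the $k$-th component of $u_0$ vanishes. Fix such a $k$, large enough for Lemmas 4.1 and 4.2. Letting $j\to\infty$ in Lemma 4.2(b), we get

$$|y_n|\ge S_n\qquad\text{for all }n\ge k. \tag{4.9}$$

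*Step 2. No coordinate can carry the vector $y_k$.* Let $j\ge k$. Iterating Lemma 4.2(a) gives
$$y_k=b\,y_j+b'x_j+\sum_{k\le i<j}b_ih_i$$
with nonnegative coefficients. All these vectors have nonnegative coordinates, so $|y_k|\ge b|y_j|\ge bS_j$ by (4.9). Only $y_j$ has a component along $e_j$, and it equals $\theta_j|h_j|$. Therefore
$$0\le\langle y_k,e_j\rangle\le b\,2^{-j}S_j\le2^{-j}|y_k|.$$
Since $y_k\in H_k$, we obtain $|y_k|^2\le\sum_{j\ge k}4^{-j}|y_k|^2$. So $y_k=0$, contradicting (4.9). $\square$

**Proposition 4.2.** *Let $E$ be extremal with $H=\mathbb R$, and let $X=\mathbb R\oplus_pE\oplus_pE$. For every $\lambda>0$ and $r\ge\max\{2,p\}$, there are a Lipschitz convex function $f$ on $X$ and a point $u_0$ for which (1.1) has two distinct solutions on $[0,1]$.*

**Proof.** For $j\ge k$, let $f_j$ be the function $g_k$ obtained from $h_j=2^{-j}S_j$ and $h_n=0$ for $n\ne j$. Let $f$ be the function $g_k$ obtained by taking $h_n=0$ in (4.5) and replacing $H_{n+1}$ by $\mathbb R$, for all $n$. The terms of index $n<j$ in $f_j$ and $f$ agree, so $f_j\to f$ uniformly on bounded sets.

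Put $u_0:=(-1/\kappa-3/16,\,0)$. By Peano's theorem, (1.1) for $f_j$ has a solution $u_j$ on $[0,1]$. As $k\to\infty$, the norms of all subgradients of $f_j$ tend to $1$, uniformly in $j$. So the function $m$ of (2.2) tends uniformly to $1/\kappa$, and by Lemma 2.1 its Lipschitz constant is bounded independently of $j$ and $k$.

We can thus fix $k$ such that Lemmas 4.1 and 4.2 apply to every $u_j$, with $T=1$, $m_0=1/(2\kappa)$, $m_1=2/\kappa$ and $\varepsilon=1/8$. By Lemma 4.2(b), for all large $j$ one of the two $H$-coordinates of $u_j$ reaches the value $S_k$ on $[0,1]$.

The curves $u_j$ are uniformly Lipschitz, so a subsequence converges uniformly to a curve $u$. By uniqueness of minimizers, $P_{\lambda,r}f_j(u_j(t))\to P_{\lambda,r}f(u(t))$ along this subsequence. Hence $u$ solves (1.1) for $f$, and its $H$-coordinates are not identically zero. Changing the sign of both $H$-coordinates is an isometry preserving $f$ and $u_0$. It maps $u$ to a different solution. $\square$

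## 5. Sharpness of the threshold

We obtain extremal spaces by modifying the Euclidean sphere near two pairs of antipodal points.

**Lemma 5.1.** *For every admissible pair $(\delta,\rho)$ and every Hilbert space $H\ne\{0\}$, the space $E=\mathbb R^2\times H$ has an equivalent norm which is extremal and of class $(\delta,\rho)$.*

**Proof.** We write $\asymp$ for equality up to constant factors.

*Step 1. Definition of the norm.* Put $\psi_1(t):=\rho(t)/t^2$ and $\psi_2(t):=\delta(t)/t^2$. Then $\psi_2\le1\le\psi_1$, and admissibility gives $\int_0^x\psi_i\asymp x\psi_i(x)$ for $0<x\le1$.

Choose functions $\varphi_1,\varphi_2$, of class $\mathcal C^1$ on $[0,\infty[$ and $\mathcal C^2$ on $]0,\infty[$, such that
$$\varphi_i(x)=\sqrt{1+x^2}\ \ (x\ge1/2),\qquad\varphi_i'(0)=0,\qquad\varphi_i''\asymp\psi_i\ \text{ on }]0,1/2].$$
For this, multiply $\psi_i$ by a positive continuous function on $[0,1/2]$, chosen to give the required integral and the required value at $1/2$. The functions $\varphi_i$ are convex and positive, and $\varphi_i'(x)/x\asymp\psi_i(x)$ on $]0,1/2]$.

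For $z=(V_1,V_2,a)$, let $z^{(i)}$ be the Euclidean component of $z$ orthogonal to the $V_i$-axis. The cones $\Gamma_i:=\{|z^{(i)}|\le|V_i|/2\}$ meet only at $0$. For $z\neq0$ set
$$\|z\|:=|V_i|\,\varphi_i\big(|z^{(i)}|/|V_i|\big)\ \text{ on }\Gamma_i,\qquad\|z\|:=|z|\ \text{ elsewhere}.$$
This function is homogeneous, comparable to $|z|$, and depends only on $(|V_1|,|V_2|,|a|)$. It is $\mathcal C^1$ off $0$ and $\mathcal C^2$ off the two axes.

Let $z\in\Gamma_i$ lie off the axis, and put $x=|z^{(i)}|/|V_i|$. For a direction $h$ with $V_i$-coordinate $U$, split $\tilde h:=h-(U/V_i)z$ into a part $\tilde h_1$ parallel to $z^{(i)}$ and a part $\tilde h_2$ orthogonal to it. The second derivative of $\|\cdot\|$ at $z$ in the direction $h$ is

$$\frac1{|V_i|}\Big(\varphi_i''(x)|\tilde h_1|^2+\frac{\varphi_i'(x)}x|\tilde h_2|^2\Big)\asymp\frac{\psi_i(x)}{|z|}\operatorname{dist}(h,\mathbb Rz)^2, \tag{5.1}$$

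where the distance is Euclidean. Outside the cones it equals $\operatorname{dist}(h,\mathbb Rz)^2/|z|$. So $\|\cdot\|$ is convex along every line that misses $0$, and hence is a norm. Integrating $\varphi_i''$ twice gives (4.4).

*Step 2. The moduli.* Let $\|z\|\asymp1$, let $h$ be small, and put $d:=\operatorname{dist}(h,\mathbb Rz)$. We claim that

$$c\delta(d)\le\|z+h\|+\|z-h\|-2\|z\|\le C\rho(d). \tag{5.2}$$

If $d=0$, the middle term vanishes and there is nothing to prove. Assume $d>0$. For $|t|\le1$, let $x_i(t)$ be the angle between the line $\mathbb R(z+th)$ and the $V_i$-axis, and let $t_i$ minimize $x_i$ on $[-1,1]$. The angle between $\mathbb R(z+th)$ and $\mathbb R(z+t_ih)$ is at least $cd|t-t_i|$. By the triangle inequality, $2x_i(t)\ge cd|t-t_i|$.

Since $\psi_1$ is nonincreasing and $\psi_2$ is nondecreasing, (5.1) gives, except for at most two values of $t$,
$$c\,d^2\psi_2(cd|t-t_2|)\le\frac{d^2}{dt^2}\|z+th\|\le C\,d^2\psi_1(cd|t-t_1|).$$
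Integrate against $1-|t|$, using $\psi_1(\theta d)\le\theta^{\alpha-1}\psi_1(d)$ and $\psi_2(\theta d)\ge\theta^{q-2}\psi_2(d)$ for $0<\theta\le1$. This proves (5.2).

The upper bound in (5.2) gives $\rho_E\le C\rho$ near $0$. Now suppose that $\|z+h\|=\|z-h\|=1$, and write $h=bz+h'$ with $|h'|=d$. The inequalities $\big|\|z\pm h\|-(1\pm b)\|z\|\big|\le\|h'\|$ imply $|b|\,\|z\|\le\|h'\|$. Hence $\|h\|\le Cd$, and the lower bound in (5.2) gives $\delta_E\ge c\delta$ near $0$. Both estimates extend to $]0,1]$ by monotonicity of the moduli. $\square$

We can now prove the main results.

**Theorem 5.1.** *Let $(\delta,\rho)$ be admissible.*

(a) *Assume (1.2). Let $X$ be of class $(\delta,\rho)$ and let $f$ be proper, lsc and convex on $X$. For all $\lambda>0$, $r\ge2$ and $u_0\in X$, problem (1.1) has exactly one solution on $[0,\infty[$.*

(b) *If (1.2) fails, there are a space $X$ of class $(\delta,\rho)$ isomorphic to $\ell^2$, a Lipschitz convex function $f$ on $X$ and a dense subspace $D$ with the following property. For all $\lambda>0$, $r\ge2$ and $u_0\in D$, problem (1.1) has no solution on any interval $[0,T]$.*

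(c) *If (1.2) fails, there is a seven-dimensional space of class $(\delta,\rho)$ with the following property. For every $\lambda>0$ and $r\ge2$, problem (1.1) has two distinct solutions for some Lipschitz convex $f$ and some $u_0$.*

**Proof.** Assertion (a) follows from Proposition 3.1, Osgood's theorem and Lemma 2.1.

For (b), take $E$ from Lemma 5.1 with $H=\ell^2$, and let $X:=\ell^2(\mathbb R\oplus_2E\oplus_2E)$. This space is isomorphic to $\ell^2$. It embeds isometrically in $\ell^2(E)$, so it is of class $(\delta,\rho)$ by (ii) of Section 2.1. Apply Proposition 4.1 with $p=2$.

For (c), take $H=\mathbb R$ and apply Proposition 4.2 with $p=2$. $\square$

**Corollary 5.1.** *Fix $r\ge2$, and consider (1.1) for all proper lsc convex $f$, all $\lambda>0$ and all $u_0$.*

(a) *Let $s\ge1$ and $0<\alpha\le1$. Existence holds in all spaces with moduli of convexity and smoothness of power types $s+1$ and $\alpha+1$ if and only if $\alpha=s=1$. The same is true of uniqueness.*

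(b) *Let $a,b\ge0$. Existence holds in all spaces with $\delta_X(t)\ge ct^2\log^{-a}(e/t)$ and $\rho_X(t)\le Ct^2\log^b(e/t)$ on $]0,1]$ if and only if $a+b\le2$. The same is true of uniqueness.*

**Proof.** In (a), $\omega(t)=t^{(\alpha+1)/(s+1)}$ on $]0,1]$.

In (b), put $L(t):=1+(1+2b)^{-1}\log(1/t)$. The functions $t^2L^{-a}$ and $t^2L^b$ on $]0,1]$ define an admissible pair equivalent to the given bounds. By (2.1), $L(\omega(t))\asymp L(t)$. Hence $\omega(t)\asymp tL(t)^{(a+b)/2}$, and (1.2) holds exactly when $a+b\le2$. $\square$

**Theorem 5.2.** *Let $\mu$ be $\sigma$-finite and let $X=L^p(\mu)$, with $1<p<\infty$ and $p\ne2$. Consider orders $r\ge\max\{2,p\}$.*

(a) *If $\mu$ is purely atomic, then (1.1) has a solution on $[0,\infty[$ for every proper lsc convex $f$ and all $\lambda$, $r$ and $u_0$.*

(b) *If $\mu$ is not purely atomic, there are a Lipschitz convex function $f$ and a dense subspace $D$ such that (1.1) has no solution for any $\lambda$, any $r$ and any $u_0\in D$.*

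(c) *If $\dim X\ge7$, then for every $\lambda$ and $r$, problem (1.1) has two distinct solutions for some Lipschitz convex $f$ and some $u_0$.*

**Proof.** (a) The space $X$ is finite-dimensional or isometric to $\ell^p$. Apply Peano's theorem with Lemma 2.1, or Proposition 3.2.

(b) Let $(G_n)$ be independent standard Gaussian variables. For $p>2$, define a norm on $E=\mathbb R^2\times\ell^2$ by
$$\|(V_1,V_2,a)\|^p:=\mathbb E\Big|V_1+\sum_na_nG_n\Big|^p+|V_2|^p.$$
It depends only on $(|V_1|,|V_2|,|a|)$. Comparing the $L^p$ and $L^2$ norms, we get
$$N(1,0,t)\ge\sqrt{1+t^2},\qquad N(0,1,t)=(1+t^p\,\mathbb E|G_1|^p)^{1/p}.$$
So $E$ is extremal for the pair equal to $(t^p,t^2)$ on $]0,1]$.

For $p<2$, exchange the roles of $V_1$ and $V_2$. Then $N(1,0,t)=(1+t^p\,\mathbb E|G_1|^p)^{1/p}$ and $N(0,1,t)\le\sqrt{1+t^2}$, so $E$ is extremal for $(t^2,t^p)$. In both cases (1.2) fails.

The space $E\oplus_pE$ embeds isometrically in $L^p$ of any nonzero finite atomless measure. Splitting an atomless set of finite positive measure into countably many pieces therefore gives the decomposition required in Proposition 4.1.

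(c) Take $H=\mathbb R$ and replace the Gaussian sum by $a$ times a random sign. The same inequalities hold, and $\mathbb R\oplus_pE\oplus_pE$ is isometric to $\ell^p_7$. Proposition 4.2 gives a function $f$ on this space with two solutions. The space $X$ contains $\ell^p_7$ as the range of a norm-one projection $Q$. The proximal mappings of $f\circ Q$ and of $f$ agree on that range, so both curves solve (1.1) for $f\circ Q$. $\square$

**Remark 5.1.** The function $f$ in part (b) of either theorem is $s$-lower regular for every $s$, with constant $0$. If $L$ is its Lipschitz constant, then $\|u-P_{\lambda,r}f(u)\|\le(\lambda L)^{1/(r-1)}$. For small $\lambda$, the localization to a ball used in [10, Theorem 4.1] therefore does not change the proximal mapping near $u_0$, and nonexistence persists. In particular, in $L^p[0,1]$ with $p\ne2$, the conclusion of that theorem cannot be strengthened to any property of the proximal mapping which implies local solvability of (1.1).

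**Remark 5.2.** Condition (1.2) is a criterion for the class of all spaces with given moduli. It does not decide existence in an individual space, as Theorem 5.2(a) shows. We do not claim that seven is the least dimension for nonuniqueness, and we do not know whether (1.1) can fail to have a solution from every initial point.
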